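\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newdefinition{rmk}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}

\begin{document}
\begin{frontmatter}

\title{An inverse first passage problem for twice differentiable stationary Gaussian processes: the passage time law determines the correlation function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether the law of the first passage time of a stationary Gaussian process through one constant boundary determines its correlation function. We prove that it does if the process is twice differentiable in mean square. Uniqueness holds among all continuous stationary Gaussian processes, with no non-degeneracy assumption, and the law on $[0,\tau]$ determines the correlation on $[0,\tau]$. For processes whose paths are only $C^1$ we reach the same conclusion under an expansion condition at the origin, or from richer data. The proof uses a Volterra equation of the second kind, whose kernel is built from a concave majorant of the path. If a spectral moment of order above four is bounded and the spectrum is not discrete, the inversion is Lipschitz. As an application, the passage time law of a stationary two-compartment neuron with known constants determines the normalized spectrum of any Gaussian input of finite variance.
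\end{abstract}

\end{frontmatter}

\section{Introduction}

The time at which a random signal reaches a boundary is often all that is recorded of it. Examples are the latency of a spike, the length of a chord in a porous material \cite{RT} and the interval between two zeros of a noise. For stationary Gaussian processes the direct problem, from the correlation function to the law of the first passage time (FPT), goes back to Rice \cite{Rice}. Series expansions \cite{LH,AW}, comparison inequalities \cite{Slepian} and numerical methods \cite{Rychlik,LPR} are available; see \cite{Kratz,BMS} for reviews. Benedetto, Sacerdote and Zucca \cite{BSZ} studied the FPT of one component of a bivariate diffusion, with the two-compartment neuron \cite{LR} as an example. The kernel of their integral equation depends on the unobserved component, so the hidden dynamics leaves a trace in the FPT law. Here we ask, for a stationary initial state, whether that trace is enough to recover the observed process.

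The known inverse results concern other unknowns or other data. One may look for the boundary when the process is given \cite{ZS,CZ}, or for a coefficient of a one dimensional diffusion \cite{BC}. The whole sign process of a Gaussian noise gives its correlation by the arcsine law \cite{VM}, but this uses the joint law of all the intervals between zeros. If these intervals are treated as independent, the correlation and the law of a single interval determine each other \cite{McF,RT,BMS}. Independence, however, is only an approximation. We know of no earlier exact result of this kind.

For non-degenerate sequences in discrete time the question is easy. The probability of staying below the boundary at times $0,\dots,n$ is strictly increasing in the correlation at lag $n$, and one argues by induction. In continuous time there is no next lag. Slepian's inequality \cite{Slepian} helps when the difference of two correlation functions has a sign where it first becomes non-zero, as it does for analytic ones. In general that difference may oscillate and vanish to infinite order.

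Our main result, Theorem \ref{main}, states that a twice differentiable stationary Gaussian process is determined, up to mean and scale, by its FPT law at any one boundary. It is determined among all continuous stationary Gaussian processes. In particular, for ergodic twice differentiable Gaussian noise, the law of the interval between consecutive zeros determines the normalized spectrum.

We start from Plackett's interpolation identity \cite{Plackett}. Its continuous versions, in terms of pairs of points where the path touches the boundary, are due to Piterbarg \cite{Pit} and to Beliaev, Muirhead and Rivera \cite{BMR}. We represent these pairs as the faces of a concave majorant, which bounds their total weight without conditions on joint densities. The face that joins the two ends of the interval then plays the part of the next lag. Degenerate processes are handled by an idea from Krein's extension theory \cite{Krein}.

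Section 2 collects notation and two preliminary lemmas. Section 3 derives the integral equation and estimates its kernel. Section 4 proves uniqueness, including the results for once differentiable processes. Section 5 proves stability and gives a reconstruction algorithm. Section 6 treats compartmental neurons and random media.

\section{Notations and Mathematical Background}

Unless otherwise stated, a process is a centered stationary Gaussian process $X(t)$, $t\in\mathbb R$, with unit variance and continuous paths. We write
\[
r(t)=\EE X(0)X(t)=\int e^{i\omega t}\mu(d\omega),\qquad \lambda_p=\int|\omega|^p\mu(d\omega),\qquad \psi=\arccos r .
\]
If the paths are $C^1$, then $\lambda_2<\infty$ and $r\in C^2$. We call $X$ \emph{twice differentiable} if $\lambda_4<\infty$. In that case the paths are $C^1$ and $X'$ is absolutely continuous. The standard normal density and distribution function are $\varphi$ and $\Phi$.

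For a boundary $S\in\mathbb R$ put
\[
T=\inf\{t\ge0:X(t)>S\},\qquad F(t)=\PP\Big(\max_{[0,t]}X\le S\Big).
\]
Then $F(0)=F(0+)=\Phi(S)$, and $F(t)=\PP(T\ge t)$ for $t>0$. So the law of $T$ and the function $F$ carry the same information.

We use the following classical facts. The variable $\max_{[0,t]}X$ has no atoms \cite{Ylv}. The mean number of upcrossings of $S$ per unit time is given by Rice's formula
\[
\nu=\frac{\sqrt{\lambda_2}}{2\pi}\,e^{-S^2/2}.
\]
If $0<\lambda_2<\infty$ and $L$ is the length of an excursion below $S$ under the Palm law, then \cite[Ch.~10--11]{CL}
\begin{equation}\label{palm}
\Phi(S)-F(t)=\nu\,\EE\min(L,t).
\end{equation}
Finally, let $(Z_k)$ be a non-degenerate centered Gaussian vector with covariances $\Sigma_{ij}$, and let $p_{ij}$ be the density of $(Z_i,Z_j)$. Plackett's identity \cite{Plackett} states that, for $i<j$,
\begin{equation}\label{plackett}
\frac{\partial}{\partial\Sigma_{ij}}\PP(\max_kZ_k\le S)=\pi_{ij}:=p_{ij}(S,S)\,\PP(\max_kZ_k\le S\mid Z_i=Z_j=S).
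\end{equation}

The first lemma shows that smoothness can be read from $F$.

\begin{lem}\label{short}
As $t\downarrow0$, $(\Phi(S)-F(t))/t\to\nu\in[0,\infty]$. If $0<\lambda_2<\infty$, then $\Phi(S)-F(t)=\nu t+O(t^3)$ if and only if $\lambda_4<\infty$.
\end{lem}

\begin{proof}
By (\ref{plackett}) in dimension two and by Rice's formula,
\[
\frac1{2\pi}\int_0^{\psi(t)}e^{-S^2/(1+\cos x)}dx=\PP(X(0)\le S<X(t))\le\Phi(S)-F(t)\le\nu t .
\]
The first claim follows because $\psi(t)/t\to\sqrt{\lambda_2}$. If $\lambda_4<\infty$, then $\psi(t)=\sqrt{\lambda_2}\,t+O(t^3)$, which gives one half of the second claim.

Now let $\lambda_4=\infty$. The events $\{X(-h)<S<\max_{[-h,h]}X\}$ and $\Omega_h=\{X(0)<S<\min(X(-h),X(h))\}$ are disjoint, and each forces an upcrossing in $[-h,h]$. Hence
\[
2\nu h-\Phi(S)+F(2h)\ge\PP(\Omega_h).
\]
Write $X(\pm h)=r(h)X(0)+U\pm V$. The variables $X(0)$, $U$, $V$ are independent, and $U$, $V$ have variance at most $\lambda_2h^2$. The variance of $U$ is
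\[
\sigma^2=\int(1-\cos\omega h)^2\mu(d\omega)-(1-r(h))^2,
\]
so $\sigma/h^2\to\infty$ by Fatou's lemma. For small $h$, $\Omega_h$ therefore contains the event
\[
\{S-\sigma<X(0)<S,\ |V|<\sigma,\ U>3\sigma\}.
\]
Its probability is at least $c\sigma^2/h$, which is not $O(h^3)$.
\end{proof}

Let $X$ have $C^1$ paths. We say that $r$ is \emph{full} on $[0,t]$ if the law of $X$ has full support in $C^1[0,t]$. This property depends only on the restriction of $r$ to $[0,t]$.

\begin{lem}\label{full}
Let $X$ have $C^1$ paths and let $t>0$. Suppose that either
\begin{enumerate}
\item[(i)] the support of $\mu$ has a finite accumulation point, or
\item[(ii)] some correlation function $\tilde r\ne r$ agrees with $r$ on $[0,t]$.
\end{enumerate}
Then $r$ is full on $[0,t]$, and the functions $r(\cdot-s)$, $s\in[0,t]$, span a dense subspace of $C^1[0,t]$.
\end{lem}

\begin{proof}
The support of a centered Gaussian law is a closed subspace. If a continuous linear functional $\Lambda$ on $C^1[0,t]$ annihilates this subspace, or annihilates all the functions $r(\cdot-s)$, then $\EE\Lambda(X)^2=0$. We show that this forces $\Lambda=0$. The function $\hat\Lambda(z)=\Lambda(e^{iz\,\cdot})$ is entire and
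\[
\int|\hat\Lambda|^2d\mu=\EE\Lambda(X)^2=0 .
\]
Exponentials span a dense subspace, so it is enough to prove $\hat\Lambda\equiv0$. In case (i) this is immediate.

In case (ii) we also have $\int|\hat\Lambda|^2d\tilde\mu=0$. For non-real $z$ put
\[
h_z(s)=\int\frac{e^{i\omega s}}{\omega-z}\,(\tilde\mu-\mu)(d\omega).
\]
The integral converges in $C^1[0,t]$, so $\Lambda(h_z)=0$. On $[0,t]$ we have $h_z'=izh_z+i(\tilde r-r)=izh_z$. Thus $h_z(s)=h_z(0)e^{izs}$ and $h_z(0)\hat\Lambda(z)=0$. Now $z\mapsto h_z(0)$ is the Stieltjes transform of the non-zero measure $\tilde\mu-\mu$, so it is non-zero on an open set. Hence $\hat\Lambda\equiv0$.
\end{proof}

\section{An Integral Equation for the Correlation Function}

In this section $S$ is fixed and all processes have $C^1$ paths. We write $r_n\to r$ if the processes converge in law in $C^1$ of every bounded interval. Then $\lambda_2$ stays bounded, so $r_n\to r$ locally in $C^1$. Let $\K$ be a convex set of correlation functions that is compact in this sense. The basic example is a segment
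\[
r_\theta=(1-\theta)r_0+\theta r_1,\qquad0\le\theta\le1,
\]
which is realized by $\sqrt{1-\theta}\,X_0+\sqrt\theta\,X_1$ with $X_0$, $X_1$ independent.

A \emph{frame} for $\K$ on $[0,\tau]$ is a pair $m_1,m_2$ of finitely supported signed measures such that, for every $r\in\K$, the functions $f_k=r*m_k$ satisfy
\[
f_1>0,\qquad(f_2/f_1)'>0\qquad\text{on }[0,\tau].
\]
Given a frame, the variables $\int X\,dm_1$ and $\int X\,dm_2$ are linearly independent. Orthonormalize them in this order to get $\xi_1,\xi_2$. Put $e_k(s)=\EE\,\xi_kX(s)$ and $u=e_2/e_1$. Then $e_1>0$ and $u'>0$ on $[0,\tau]$, and
\begin{equation}\label{dec}
X-S=e_1\,(\xi_1+\xi_2u+Y),
\end{equation}
where the process $Y$ is independent of $(\xi_1,\xi_2)$. By compactness, $e_1$ and $u'$ are bounded above and away from zero, and $\|Y\|_{C^1[0,\tau]}$ is tight, uniformly on $\K$.

We look at the planar curve $s\mapsto(u(s),Y(s))$ and take divided differences with respect to $u$:
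\[
Y[a,b]=\frac{Y(b)-Y(a)}{u(b)-u(a)},\qquad Y[a,a]=\frac{Y'(a)}{u'(a)},\qquad Y[a,c,b]=\frac{Y[c,b]-Y[a,c]}{u(b)-u(a)} .
\]
The last one is continuous on $\{a\le c\le b,\ a<b\}$. It does not change if $Y$ is replaced by $(X-S)/e_1$.

Fix $t\in(0,\tau]$. An interval $[a,b]\subset[0,t]$ with $a<b$ is a \emph{face} if the line through the points of the curve at $a$ and $b$ lies weakly above the curve on all of $[0,t]$. On the event
\[
E_t=\{Y[0,c,t]>0\text{ for all }c\in[0,t]\}
\]
the only face is $[0,t]$. For $0\le t'<t$ let $U(t,t')$ be the union of the faces with $t'<b-a<t$, and let $|U(t,t')|$ be its Lebesgue measure. Put
\[
A(r,t)=\PP(E_t),\qquad B(r,t,t')=t^{-1}\,\EE|U(t,t')|.
\]
For $r_0,r_1\in\K$, let $\bar A(t)$ and $\bar B(t,t')$ be the averages of these quantities along $r_\theta$, $\theta\in[0,1]$. Let $F_0,F_1$ be the corresponding functions $F$, and put
\[
g(s)=\frac{r_1(s)-r_0(s)}{s^2},\qquad g(0)=\frac{r_1''(0)-r_0''(0)}2,\qquad G(t)=\max_{[0,t]}|g| .
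\]
The function $g$ is continuous.

\begin{thm}\label{volterra}
Let $\K$ have a frame on $[0,\tau]$ and let $r_0,r_1\in\K$. For each $t\in(0,\tau]$ there is a positive measure $\kappa_t$ on $[0,t]$ such that
\begin{equation}\label{eq}
F_1(t)-F_0(t)=\kappa_t(\{t\})\,g(t)+\int_{[0,t)}g(s)\,\kappa_t(ds)
\end{equation}
and
\begin{enumerate}
\item[(a)] $\kappa_t([0,t])\le Ct$;
\item[(b)] $\kappa_t((t',t))\le Ct\,\bar B(t,t')$ for $0\le t'<t$;
\item[(c)] if $\bar A(t)\ge q>0$, then $\kappa_t(\{t\})\ge c_q\,t$.
\end{enumerate}
The constants $C$ and $c_q>0$ do not depend on $r_0$, $r_1$, $t$ or $t'$.
\end{thm}

\begin{proof}
Let $N_0,N_1,\dots$ be independent standard normal variables, independent of the processes. For the process with correlation $r_\theta$ put
\[
s_k=kt/n,\qquad Z_k=X(s_k)+n^{-3}N_k,\qquad0\le k\le n .
\]
This vector is non-degenerate, and its variances do not depend on $\theta$. Let $P_n(\theta)=\PP(\max_kZ_k\le S)$. By (\ref{plackett}),
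\begin{equation}\label{disc}
P_n(1)-P_n(0)=\int g\,d\kappa^{n},\qquad\kappa^{n}=\int_0^1\sum_{i<j}(s_j-s_i)^2\,\pi_{ij}(\theta)\,\delta_{s_j-s_i}\,d\theta .
\end{equation}

We compute $\pi_{ij}$ from (\ref{dec}). Consider the points
\[
Q_k=\big(u(s_k),\ Y(s_k)+n^{-3}N_k/e_1(s_k)\big),
\]
which are independent of $\xi=(\xi_1,\xi_2)$. We have $Z_k\le S$ exactly when $Q_k$ is weakly below the line $y=-\xi_1-\xi_2u$. Given the points, the map $\xi\mapsto(Z_i,Z_j)$ is affine with determinant $D(s_i,s_j)$, where
\[
D(a,b)=e_1(a)e_1(b)\,(u(b)-u(a)).
\]
Let $y=-\eta_1-\eta_2u$ be the line through $Q_i$ and $Q_j$. A change of variables gives
\begin{equation}\label{pij}
\pi_{ij}=\frac{\EE\big[\varphi(\eta_1)\varphi(\eta_2);\ \text{no }Q_k\text{ is above this line}\big]}{D(s_i,s_j)} .
\end{equation}
More precisely, it gives the corresponding identity for almost every value of $(Z_i,Z_j)$. Both sides are continuous in that value, because the $N_k$ exclude ties, so the identity holds at $(S,S)$.

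Almost surely no three of the points are collinear. The pairs counted in (\ref{pij}) are then the edges of the least concave majorant of the points, and their intervals $[s_i,s_j]$ tile $[0,t]$. If $s$ lies in such an interval $[a,b)$, put
\[
\ell_n(s)=b-a,\qquad w_n(s)=\frac{b-a}{D(a,b)}\,\varphi(\eta_1)\varphi(\eta_2).
\]
The ratio $(b-a)/D(a,b)$ is bounded above and away from zero, so $w_n\le C$. For every bounded Borel function $\chi$,
\begin{equation}\label{rep}
\int\chi\,d\kappa^{n}=\int_0^1d\theta\ \EE\int_0^t\chi(\ell_n(s))\,w_n(s)\,ds .
\end{equation}
In particular $\kappa^{n}$ has mass at most $Ct$. Let $\kappa_t$ be a weak limit along a subsequence. This gives (a). Since the maximum has no atom, $P_n(0)\to F_0(t)$ and $P_n(1)\to F_1(t)$, and (\ref{eq}) follows from (\ref{disc}).

Almost surely $\max_{k\le n}|N_k|=o(n)$. So the added noise changes the points, and all slopes between them, by $o(1)$ uniformly.

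To prove (b), take $\chi$ continuous with $0\le\chi\le1$ and compact support in $(t',t)$. Suppose that $\chi(\ell_n(s))>0$ for infinitely many $n$. Then a subsequence of the edges containing $s$ converges to a face whose length lies in the support of $\chi$. Hence $s\in U(t,t')$. The reverse Fatou lemma in (\ref{rep}) gives $\int\chi\,d\kappa_t\le Ct\bar B(t,t')$, and (b) follows.

To prove (c), note that on $E_t$ the majorant has the single edge $[0,t]$ for all large $n$. The coefficients of its line converge to a limit of size at most $C\|Y\|_{C^1}$. Since $\{t\}$ is closed, the portmanteau theorem and Fatou's lemma give
\[
\kappa_t(\{t\})\ge c\,t\int_0^1\EE\big[\exp(-C\|Y\|_{C^1}^2);E_t\big]\,d\theta .
\]
Choose $R$ with $\PP(\|Y\|_{C^1}>R)\le q/2$ on $\K$. The right side is then at least $c\,t\,e^{-CR^2}q/2$.
\end{proof}

\begin{cor}\label{ineq}
In the setting of Theorem \ref{volterra}, if $\bar A(t)\ge q>0$ and $0\le t'<t$, then
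\begin{equation}\label{key}
|g(t)|\le C_q\left(\frac{|F_1(t)-F_0(t)|}t+G(t')+\bar B(t,t')\,G(t)\right).
\end{equation}
\end{cor}

\begin{proof}
Split the integral in (\ref{eq}) into $[0,t']$ and $(t',t)$, and apply (a)--(c).
\end{proof}

\begin{rmk}
As in \cite{BSZ}, the kernel depends on the unknown. Here this causes no difficulty, because only bounds on the kernel are used. The atom at $t$ makes (\ref{eq}) an equation of the second kind. It comes from paths that meet the boundary transversally at times $0$ and $t$ and stay below it in between.
\end{rmk}

The next lemma shows that the atom dominates the mass next to it.

\begin{lem}\label{kernel}
Let $\K$ have a frame on $[0,\tau]$, let $r_n\to r$ in $\K$, and let $0\le t_n'<t_n\le\tau$. Then
\[
\liminf_nA(r_n,t_n)>0\qquad\text{and}\qquad B(r_n,t_n,t_n')\to0
\]
in each of the following cases.
\begin{enumerate}
\item[(i)] Both $t_n$ and $t_n'$ tend to $t_0>0$, and $r$ is full on $[0,t_0]$.
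\item[(ii)] $t_n\to0$, the function $\omega^4$ is uniformly integrable under the spectral measures $\mu_n$, and $r$ satisfies $\lambda_4>\lambda_2^2$.
\item[(iii)] $r_n=r$, $t_n\to0$ and $t_n'/t_n\to1$. The function $\gamma(t)=\lambda_2+r''(t)$ varies regularly at $0+$ with index $2H\in(0,2]$, and $\gamma(t)/t^2\to\infty$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) By Skorokhod's representation we may assume that $(u_n,Y_n)\to(u,Y)$ in $C^1[0,\tau]$ almost surely. The event $E_{t_0}$ corresponds to an open set of paths $X$ in $C^1[0,t_0]$. This set contains $S+e_1u^2$, so it has positive probability. On $E_{t_0}$, the event $E_{t_n}$ holds for $Y_n$ when $n$ is large. This proves the first claim.

Suppose that for infinitely many $n$ there is a face $[a_n,b_n]\ne[0,t_n]$ longer than $t_n'$. Then $a_n\to0$ and $b_n\to t_0$. One end of the face lies in $(0,t_n)$, and there the line is tangent to the curve. So $Y_n[a_n,a_n,b_n]=0$ or $Y_n[a_n,b_n,b_n]=0$. In the limit,
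\[
Y[0,0,t_0]=0\qquad\text{or}\qquad Y[0,t_0,t_0]=0 .
\]
Both variables are Gaussian, and they are not constant because $r$ is full. This event therefore has probability zero, which proves the second claim.

(ii) We omit the index $n$. The second derivative of $Y$ with respect to $u$ is
\[
\Gamma=\frac{X''}{e_1u'^2}+k_1X'+k_0(X-S).
\]
The three deterministic coefficients are bounded and equicontinuous in $n$, because $r_n$ is bounded in $C^4$. By uniform integrability, $\EE|\Gamma(s)-\Gamma(0)|^2\to0$ as $s\to0$, uniformly in $n$. The conditional variance of $X''(0)$ given $X(0)$ and $X'(0)$ is $\lambda_4-\lambda_2^2$. So the Gaussian variable $\Gamma(0)$ has bounded mean, and its variance stays away from zero for large $n$. It follows that $\liminf\PP(\Gamma(0)>0)>0$, and that
\[
\rho:=\frac2{|\Gamma(0)|\,(u(t)-u(0))}\int_0^t|\Gamma-\Gamma(0)|\,du\longrightarrow0\quad\text{in probability}.
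\]
The difference $Y[a,c,b]$ is the integral of $\Gamma\,du$ against a triangular kernel on $[a,b]$, of mass $1/2$ and height $1/(u(b)-u(a))$. Hence
\begin{equation}\label{peano}
\Big|Y[a,c,b]-\tfrac12\Gamma(0)\Big|\le\frac1{u(b)-u(a)}\int_a^b|\Gamma-\Gamma(0)|\,du .
\end{equation}

If $\Gamma(0)>0$ and $\rho<1$, then (\ref{peano}) shows that $E_t$ holds, and $U(t,0)$ is empty. This gives the first claim.

If $\Gamma(0)<0$, we use that every face satisfies $Y[a,c,b]\ge0$ for $c\in(a,b)$. By (\ref{peano}),
\[
u(b)-u(a)\le\frac2{|\Gamma(0)|}\int_a^b|\Gamma-\Gamma(0)|\,du .
\]
Each face lies in a maximal face. The maximal faces are the maximal intervals on which the concave majorant is affine in $u$, so their interiors are disjoint. Summing over them gives $|U(t,0)|\le C\rho t$. In all cases $B\le C\,\EE\min(1,\rho)\to0$.

(iii) We have $\EE(X'(t)-X'(0))^2=2\gamma(t)$. As $t\to0$, the processes
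\[
\frac{X'(tx)-X'(0)}{\sqrt{2\gamma(t)}},\qquad0\le x\le1,
\]
converge in law in $C[0,1]$ to fractional Brownian motion $W_H$, where $W_1(x)=xW_1(1)$. Indeed, the covariances converge by regular variation. Tightness follows from Potter's bound $\gamma(tx)/\gamma(t)\le Cx^H$ and Kolmogorov's criterion.

Since $e_1$ and $u$ are $C^2$,
\[
Y[s,s]-Y[0,0]=\frac{X'(s)-X'(0)}{e_1(0)u'(0)}+O(s),
\]
with a finite random constant. The error is negligible because $t=o(\sqrt{\gamma(t)})$. Subtract from the curve $x\mapsto(u(tx),Y(tx))$ its tangent line at $0$, then translate and rescale the two coordinates. These operations preserve the faces and the event $E_t$. The resulting curve converges in law in $C^1[0,1]$ to $x\mapsto(x,\int_0^xW_H)$.

The support of $W_H$ contains the function $x\mapsto x$. So the limit curve satisfies $E_1$ with positive probability. For the same reason its differences $[0,0,1]$ and $[0,1,1]$, which are centered Gaussian, are almost surely non-zero. These are the two facts used in (i), and that argument applies to the rescaled curves.
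\end{proof}

If Lemma \ref{kernel} applies for each $\theta\in(0,1)$, its conclusions pass to $\bar A$ and $\bar B$ by Fatou's lemma and bounded convergence. We use this without further comment.

\section{Uniqueness of the Correlation Function}

We first show that agreement near the origin propagates.

\begin{thm}\label{cont}
Let two processes have $C^1$ paths and the same boundary. If $F_0=F_1$ on $[0,\tau]$ and $r_0=r_1$ in a neighborhood of $0$, then $r_0=r_1$ on $[0,\tau]$.
\end{thm}

\begin{proof}
Let $[0,t_0]$ be the largest interval in $[0,\tau]$ on which $r_0=r_1$, and suppose $t_0<\tau$. By Lemma \ref{full}(ii), $r_0$ is full on $[0,t_0]$. So is every $r_\theta$, since it has the same restriction.

By the same lemma there are finitely supported measures $m_1,m_2$ on $[0,t_0]$ such that $r_0*m_1$ and $r_0*m_2$ are close in $C^1[0,t_0]$ to the functions $1$ and $s$. On $[0,t_0]$ the functions $r_\theta*m_k$ do not depend on $\theta$. By continuity, $m_1,m_2$ is a frame for the segment $\{r_\theta\}$ on a slightly longer interval.

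Lemma \ref{kernel}(i) shows that $\bar A(t)$ stays away from zero and $\bar B(t,t_0)\to0$ as $t\downarrow t_0$. Apply (\ref{key}) with $t'=t_0$. Since $G(t_0)=0$, there is $t_1>t_0$ such that $|g(t)|\le G(t)/2$ for $t_0<t\le t_1$. Hence $G(t_1)=0$, which contradicts the choice of $t_0$.
\end{proof}

Near the origin a frame is always available. If $r_0$ and $r_1$ belong to non-constant processes with $C^1$ paths, choose $h>0$ with $r_0'(h)<0$ and $r_1'(h)<0$, and put
\begin{equation}\label{frame0}
m_1=\delta_0,\qquad m_2=\delta_h-\delta_{-h}.
\end{equation}
Then $f_1(0)=1$ and $(f_2/f_1)'(0)=-2r_\theta'(h)>0$. So (\ref{frame0}) is a frame for the segment $\{r_\theta\}$ on a short interval.

\begin{thm}\label{main}
Let $X_0$ and $X_1$ be continuous centered stationary Gaussian processes of unit variance, with boundaries $S_0$ and $S_1$. Assume that $X_0$ is twice differentiable, and let $\tau>0$. Then $F_0=F_1$ on $[0,\tau]$ if and only if $S_0=S_1$ and $r_0=r_1$ on $[0,\tau]$. In particular, if the two first passage times have the same law, so do the two processes.
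\end{thm}

\begin{proof}
The condition is clearly sufficient. Conversely, let $F_0=F_1$ on $[0,\tau]$. The value at $0$ gives $S_0=S_1$. By Lemma \ref{short} the processes have the same $\lambda_2$. If it is zero, both are constant. Otherwise Lemma \ref{short} shows that $X_1$ is twice differentiable too. Moreover $G(0)=0$.

We may assume that $r_0\ne r_1$ as functions on $\mathbb R$. For $0<\theta<1$ the function $\omega^2$ is then not constant on the support of $\mu_\theta$, so $r_\theta$ satisfies $\lambda_4>\lambda_2^2$. Use the frame (\ref{frame0}). By Lemma \ref{kernel}(ii), $\bar A(t)$ stays away from zero and $\bar B(t,0)\to0$ as $t\downarrow0$. Now (\ref{key}) with $t'=0$ gives $|g(t)|\le G(t)/2$ for all small $t$. So $r_0=r_1$ near $0$, and Theorem \ref{cont} completes the proof.
\end{proof}

\begin{cor}\label{exc}
Let $X_0$ and $X_1$ be ergodic with $\lambda_2<\infty$, and let $X_0$ be twice differentiable. If their excursions below the same level $S$ have the same length distribution, then $r_0=r_1$.
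\end{cor}

\begin{proof}
By ergodicity $F(t)\to0$ as $t\to\infty$, so (\ref{palm}) gives $\nu=\Phi(S)/\EE L$. Using (\ref{palm}) again, the law of $L$ determines $F$. Apply Theorem \ref{main}.
\end{proof}

For $S=0$ the variable $L$ is the interval between consecutive zeros. So Corollary \ref{exc} answers the converse of Rice's problem for ergodic twice differentiable noise.

When $\lambda_4=\infty$, the kernel may charge all of $(0,t)$ at the same order as its atom, and the proof of Theorem \ref{main} does not apply. Theorem \ref{cont} still reduces the problem to a neighborhood of the origin. We treat that neighborhood in three situations.

We say that $r\in C^2$ has a \emph{complete expansion} if, for every $N$, the function $\lambda_2+r''(t)$ is a finite sum of terms $c\,t^\alpha(\log t)^k$ up to $O(t^N)$ as $t\downarrow0$. Here $\alpha>0$ and $k$ is a non-negative integer. This class contains every $C^2$ correlation function that is $C^\infty$ on some interval $[0,\varepsilon]$, and the Mat\'ern functions of index above one. The expansion need not converge, and nothing is required away from the origin.

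\begin{thm}\label{once}
Let two processes have $C^1$ paths and the same boundary, and let $F_0=F_1$ on $[0,\tau]$. Then $r_0=r_1$ on $[0,\tau]$ under any one of the following conditions.
\begin{enumerate}
\item[(a)] Both $r_0$ and $r_1$ have a complete expansion.
\item[(b)] The function $\arccos r_0$ is strictly concave on some $(0,\varepsilon)$, and the two laws of $(T,X'(T))$ agree on $\{0<T\le\tau\}$.
\item[(c)] The equality $F_0=F_1$ on $[0,\tau]$ holds for a set of boundaries that is unbounded below.
\end{enumerate}
\end{thm}

\begin{proof}
By Lemma \ref{short} the processes have the same $\lambda_2$, which we may assume positive. By Theorem \ref{cont} it is enough to prove $r_0=r_1$ near $0$.

(a) By Theorem \ref{main} we may assume $\lambda_4=\infty$ for both processes. Then $\gamma_i(t)/t^2\to\infty$ by Fatou's lemma, and the leading terms of the expansions show that each $r_\theta$ satisfies the hypothesis of Lemma \ref{kernel}(iii). Use the frame (\ref{frame0}). There are $q,\delta>0$ such that, for all small $t$,
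\[
\bar A(t)\ge q,\qquad C_q\,\bar B(t,(1-\delta)t)\le\tfrac12 .
\]
Inserting this in (\ref{key}) and taking the supremum gives, for small $t$,
\begin{equation}\label{doubling}
G(t)\le2C_q\,G((1-\delta)t).
\end{equation}
If the two expansions differed, $r_1''-r_0''$ would have a strict sign on some $(0,\varepsilon)$, and so would $g$. This contradicts (\ref{eq}), since $\kappa_t(\{t\})>0$. Hence $G(t)=O(t^N)$ for every $N$. Iterating (\ref{doubling}) now gives $G(t)=0$.

(b) Take $t$ so small that $r'<0$ and $r>0$ on $(0,t]$ for both processes. By Rice's formula with marks (\cite[Thm.~6.4]{AW}; see also \cite{Rychlik}), the density of $(T,X'(T))$ at $(t,z)$, $z>0$, is
\[
\varphi(S)\,\frac z{\sqrt{\lambda_2}}\,\varphi\Big(\frac z{\sqrt{\lambda_2}}\Big)\,\PP\Big(\max_{[0,t]}X\le S\ \Big|\ X(t)=S,\ X'(t)=z\Big).
\]
Under the conditioning, $X(t-s)=Sr(s)+zr'(s)/\lambda_2+R(s)$. Here $R$ is a centered Gaussian process with variance $1-r^2-r'^2/\lambda_2$, and $R(0)=R'(0)=0$. So the conditional probability equals $\PP(M_t\le z)$, where
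\[
M_t=\sup_{0<s\le t}\lambda_2\,\frac{R(s)-S(1-r(s))}{|r'(s)|}.
\]
The process under the supremum is Gaussian and extends continuously by $0$ at $s=0$. Its variance is $\lambda_2^2/\psi'(s)^2-\lambda_2$.

The data therefore determine the law of $M_t$ for almost every small $t$. By the theorem of Marcus and Shepp \cite{MS}, $z^{-2}\log\PP(M_t>z)\to-1/(2v)$ as $z\to\infty$, where $v$ is the largest variance. By continuity in $t$,
\[
\min_{[0,t]}\psi_1'=\min_{[0,t]}\psi_0'=\psi_0'(t)\qquad\text{for all small }t.
\]
The right side is strictly decreasing, so the minimum on the left is attained at $t$. Hence $\psi_1'=\psi_0'$, and $r_1=r_0$, near $0$.

(c) We use a two-point large deviation estimate of the type in \cite{AMS}. For small $t$ the function $r$ is concave on $[0,t]$. Put $\zeta=(X(0)+X(t))/2$, which has variance $(1+r(t))/2$. Then $X=\zeta k+R$ with $R$ independent of $\zeta$, and by concavity
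\[
k(s)=\frac{r(s)+r(t-s)}{1+r(t)}\ge1,\qquad0\le s\le t .
\]
Choose $K>0$ with $\PP(\max_{[0,t]}R\le K)\ge1/2$. For $S<0$,
\[
\tfrac12\,\PP(\zeta\le S-K)\le F(t)\le\PP(\zeta\le S).
\]
Thus $S^{-2}\log F(t)\to-1/(1+r(t))$ as $S\to-\infty$, and $r(t)$ is determined.
\end{proof}

\begin{rmk}
By (c), the laws of the variables $\max_{[0,t]}X$, $t>0$, determine the correlation function within the class of all processes with $C^1$ paths.
\end{rmk}

\section{Stability and a Reconstruction Algorithm}

Fix $S$, $\tau>0$, $p>4$ and $M<\infty$. Let $\mathcal R$ be the set of correlation functions with $\lambda_p\le M$. It is convex. It is compact in the sense of Section 3, because the $H^2$ norms of the paths on bounded intervals have bounded second moments. The function $\omega^4$ is uniformly integrable on it. We write $F_r$ for the function $F$ associated with $r$, and
\[
\|f\|_k=\sup_{0<t\le\tau}\frac{|f(t)|}{t^k},\qquad k=1,2 .
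\]

\begin{thm}\label{stab}
Let $r_0\in\mathcal R$, and assume that the support of its spectral measure has a finite accumulation point. There is a constant $C=C(r_0,S,\tau,p,M)$ such that
\[
C^{-1}\|F_r-F_{r_0}\|_1\le\|r-r_0\|_2\le C\,\|F_r-F_{r_0}\|_1\qquad\text{for all }r\in\mathcal R .
\]
\end{thm}

\begin{proof}
By Lemma \ref{full}(i), $r_0$ is full on every interval, and it has a frame on $[0,\tau]$ supported in $[0,\tau]$. Second derivatives are bounded on $\mathcal R$, so uniform closeness implies closeness in $C^1$. Hence, for small $\varepsilon$, the same pair is a frame for the convex compact set
\[
\K=\Big\{r\in\mathcal R:\ \max_{[0,\tau]}|r-r_0|\le\varepsilon\Big\}.
\]
On $\K$ the left inequality follows from Theorem \ref{volterra}(a). Off $\K$ it holds because $\|r-r_0\|_2\ge\varepsilon/\tau^2$, while $\|F_r-F_{r_0}\|_1$ is bounded by Rice's formula.

Suppose that the right inequality fails. Then there are $r_n\in\mathcal R$, $n\ge1$, with
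\[
\|r_n-r_0\|_2>n\,d_n,\qquad d_n=\|F_{r_n}-F_{r_0}\|_1 .
\]
The left side is bounded, so $d_n\to0$. Along a subsequence, $r_n\to r_*\in\mathcal R$. The maximum has no atom, so $F_{r_*}=F_{r_0}$ on $[0,\tau]$. By Theorem \ref{main}, $r_*=r_0$ on $[0,\tau]$. In particular $r_n\in\K$ for large $n$.

Apply Section 3 to the pair $r_0,r_n$. For each $\theta$, the limit of $(1-\theta)r_0+\theta r_n$ agrees with $r_0$ on $[0,\tau]$. It is therefore full on each $[0,t_0]\subset[0,\tau]$ and satisfies $\lambda_4>\lambda_2^2$.

Take any $t_n\in(0,\tau]$ and $\delta_n\downarrow0$, and put $t_n'=(t_n-\delta_n)_+$. Along any subsequence on which $t_n$ converges, case (i) or case (ii) of Lemma \ref{kernel} applies. It follows that there is $q>0$, and then $\delta>0$, such that for all large $n$ and all $t\in(0,\tau]$,
\[
\bar A(t)\ge q,\qquad C_q\,\bar B(t,(t-\delta)_+)\le\tfrac12 .
\]
By (\ref{key}),
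\[
G(t)\le2C_q\big(d_n+G((t-\delta)_+)\big).
\]
By Lemma \ref{short} the two crossing rates differ by at most $d_n$, so $G(0)\le Cd_n$. After $\lceil\tau/\delta\rceil$ iterations we obtain $\|r_n-r_0\|_2=G(\tau)\le C'd_n$, with $C'$ independent of $n$. This is a contradiction.
\end{proof}

Theorem \ref{stab} shows that fitting the FPT law is a well-posed way to estimate $r_0$. Suppose that $S$ and the crossing rate $\nu$ are known, and that we observe independent excursion lengths $L_1,\dots,L_n$.

\medskip\noindent\textbf{Step 1.} Following (\ref{palm}), put
\[
\hat F(t)=\Phi(S)-\frac\nu n\sum_{i=1}^n\min(L_i,t).
\]

\noindent\textbf{Step 2.} Take a finite $n^{-1/2}$-net of $\mathcal R$ for the distance $\|\cdot\|_2$. It exists because the functions $(1-r(t))/t^2$ are bounded and equicontinuous. Let $\hat r$ be an element of the net that minimizes $\|F_r-\hat F\|_1$.

\begin{cor}\label{rate}
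Under the assumptions of Theorem \ref{stab} there is $C$ such that, for all $n\ge1$ and $x>0$,
\[
\PP\Big(\|\hat r-r_0\|_2>\frac{C(1+x)}{\sqrt n}\Big)\le2e^{-2x^2}.
\]
\end{cor}

\begin{proof}
Let $D_n$ be the Kolmogorov distance between the empirical law of the $L_i$ and the law of $L$. By (\ref{palm}), $\|\hat F-F_{r_0}\|_1\le\nu D_n$. Let $\tilde r$ be a point of the net nearest to $r_0$. Minimality and the left inequality of Theorem \ref{stab} give
\[
\|F_{\hat r}-F_{r_0}\|_1\le\|F_{\tilde r}-F_{r_0}\|_1+2\nu D_n\le Cn^{-1/2}+2\nu D_n .
\]
Now apply the right inequality and the bound $\PP(\sqrt n\,D_n>x)\le2e^{-2x^2}$ of \cite{Massart}.
\end{proof}

\begin{rmk}
The rate is the parametric one, although $\mathcal R$ is infinite dimensional and the data say nothing about the order of the excursions. Step 2 needs only a solver for the direct problem, such as that of \cite{LPR}. We make no claim about its computational cost.
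\end{rmk}

\section{Examples}

\subsection{Two-compartment model with an unknown input}

Let $V_1$ and $V_2$ be the potentials of the trigger zone and of the dendrite in the model of \cite{LR,BSZ}:
\begin{equation}\label{model}
\begin{aligned}
V_1'&=-\alpha V_1+\alpha_r(V_2-V_1),\\
V_2'&=-\alpha V_2+\alpha_r(V_1-V_2)+I(t),
\end{aligned}
\end{equation}
with $\alpha,\alpha_r>0$. We start the system in the stationary state of the dynamics without threshold. Let $I$ be any mean square continuous stationary Gaussian input, with spectral measure $\mu_I\ne0$. With $\beta=\alpha+2\alpha_r$, the spectral measure of $V_1$ is
\[
\frac{\alpha_r^2\,\mu_I(d\omega)}{(\omega^2+\alpha^2)(\omega^2+\beta^2)} .
\]
Its fourth moment is finite for every such input, so Theorem \ref{main} applies to the standardized potential. If $\alpha$ and $\alpha_r$ are known, the law of the first spike time at one threshold therefore determines $\mu_I$ up to a constant factor.

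\subsection{Compartmental models with white noise}

If $I$ is a constant plus white noise, as in \cite{BSZ}, then for $t\ge0$
\[
r(t)=\frac{\beta e^{-\alpha t}-\alpha e^{-\beta t}}{\beta-\alpha},\qquad
\psi(t)=\sqrt{\alpha\beta}\,\Big(t-\frac{\alpha+\beta}6\,t^2+\cdots\Big),
\]
where the series converges near $0$. Here $\lambda_4=\infty$, but $r$ has a complete expansion and $\psi$ is strictly concave near $0$.

By Theorem \ref{once}(a), the FPT law identifies $r$ among all correlation functions with a complete expansion. By (\ref{model}), $V_2(T)$ is an affine function of $V_1'(T)$ when $T>0$. So the pair in Theorem \ref{once}(b) is, up to a change of units, the pair $(T,V_2(T))$ considered in \cite{BSZ}. Its law identifies $r$ among all processes with $C^1$ paths.

Consider now a chain of $d$ compartments with relaxation rates $\beta_1,\dots,\beta_d$, where the noise enters at the far end. The trigger potential has spectral density proportional to $\prod_k(\omega^2+\beta_k^2)^{-1}$. For $d\ge3$, Theorems \ref{main} and \ref{stab} apply, the latter with $4<p<5$. The FPT law then determines $d$ and all the rates, and no stationary Gaussian process with a different correlation function reproduces it.

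\subsection{Chord lengths in a random medium}

A two-phase medium is often modeled by the set where an isotropic Gaussian field on $\mathbb R^3$ lies below a level $S$ \cite{RT}. Suppose that the field is twice differentiable in mean square and that its correlation tends to zero at infinity. Its restriction to a line is then an ergodic twice differentiable process, whose excursions are the chords of the phase. The volume fraction is $\Phi(S)$. By Corollary \ref{exc}, within this class the volume fraction and the chord length distribution determine the correlation function, and hence the law of the medium.

\section{Conclusion}

The FPT law at one boundary determines the correlation function of every twice differentiable stationary Gaussian process, and it does so locally in time. Under the moment and spectral assumptions of Section 5 the inversion is Lipschitz and attains the rate $n^{-1/2}$.

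Three cases are not settled here. For paths that are only $C^1$ we do not know whether the additional conditions of Theorem \ref{once} can be dropped. For non-differentiable paths the atom in (\ref{eq}) is not expected to exist, so a different argument is needed. Finally, stationarity is used throughout, and the results do not cover a process started from a fixed state.

\end{document}
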